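\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Approximating Need-Based Rules for Participatory Budgeting\\ with an Augmented Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Need-based rules were proposed by Sreedurga and Narahari for indivisible participatory budgeting (PB) under weak rankings. Such a rule charges each agent the first rank by which a prescribed amount, the need, has been spent on her ranking, and minimizes the total charge. Sreedurga and Narahari proved that exact optimization is intractable. We study how well the optimum $\OPT$ can be approximated in polynomial time by spending $\beta$ times the budget, for a constant $\beta>1$. With $n$ agents and $m$ projects, consider guarantees of the form $\rho\cdot\OPT+(\kappa+\eps)\,n(m+1)$, for arbitrarily small $\eps>0$. Assuming $\mathsf{P}\neq\mathsf{NP}$, we prove that the best multiplier is exactly $\rho=(1-\kappa)\beta/(\beta-1)$ whenever $7e^{-\beta}\le\kappa\le1$, and that no multiplier works when $\kappa<e^{-\beta}$. Under the same assumption, the best approximation ratio lies between $e^{-\beta}m$ and $7e^{-\beta}m$, up to lower-order terms in $m$. The first part of the paper gives a deterministic algorithm for arbitrary costs, needs, and weak rankings. The second part proves the lower bounds, which already hold for suitable constant needs.
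\end{abstract}

\section{Introduction}\label{sec:intro}
In indivisible participatory budgeting (PB), a community has a budget $L$ and must decide which of $m$ projects to fund. Weak rankings let its $n$ agents compare the projects without forcing them to break ties. For this setting, Sreedurga and Narahari \cite{SN} introduced the \emph{need-based rules}. Given a need $\lambda$, an agent goes down her ranking until she has seen funded projects of total cost at least $\lambda$. The rank at which she stops is her disutility, and the rule minimizes the total disutility. Related fairness rules are developed in the thesis of Sreedurga \cite{thesis}.

The main computational result on need-based rules in \cite{SN} is that deciding whether a given total disutility can be attained is $\mathsf{W[2]}$-hard with parameter $\lambda$. Its proof observes that unit costs and $\lambda=1$ give the Chamberlin--Courant (CC) rule. This result does not say how close an efficient algorithm can come to the optimum, or whether additional money helps. These are the questions we address.

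\medskip\noindent{\bf Approximation of Need-Based Rules}. The closest results we know concern the case $\lambda=1$. Skowron et al.\ \cite{SFS} ruled out constant-factor approximation of CC disutility unless $\mathsf{P}=\mathsf{NP}$. Munagala et al.\ \cite{MSW} showed that, for committees of size $k$, an average rank substantially below $(m+1)/(k+1)$ cannot be guaranteed even when the optimum is much smaller, unless $\mathsf{NP}=\mathsf{ZPP}$. They also gave a guarantee with a multiplicative and an additive term for the related $s$-Borda rule. The case $\lambda=1$ is a non-metric median problem, for which a logarithmic increase of the budget yields a near-optimal solution, by Lin and Vitter \cite{LV} and Young \cite{Young}.

Larger needs behave differently, since a partly met need earns nothing and submodularity is lost. With unit costs, they give the median OWA rules of Skowron et al.\ \cite{SFL}. The same difficulty arises in partial set multi-cover, where the bicriteria algorithm of Shi et al.\ \cite{Shi} loses a factor proportional to the largest requirement.

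\medskip\noindent{\bf Our Contributions and Outline}. We allow an algorithm to spend $\beta L$, and compare it with the optimal disutility $\OPT$ for budget $L$. Let $\dmax=n(m+1)$ be the disutility of funding nothing. Call a pair $(\rho,\kappa)$ of non-negative constants \emph{$\beta$-achievable} if, for every $\eps>0$, some polynomial-time algorithm always outputs a set of cost at most $\beta L$ and disutility at most $\rho\,\OPT+(\kappa+\eps)\dmax$. The need is part of the input. Define
\[
\varphi(z)=\begin{cases}(4-z)/3 & 0\le z\le 3,\\ e^{3-z}/3 & z\ge 3.\end{cases}
\]
This function is convex and strictly decreasing, with $\varphi(1)=1$ and $\varphi(z)\le e^{3-z}/3<7e^{-z}$.

\begin{theorem}\label{thm:main}
Fix $\beta>1$ and assume $\mathsf{P}\neq\mathsf{NP}$.
\begin{enumerate}
\item If $\varphi(\beta)\le\kappa\le1$, then $(\rho,\kappa)$ is $\beta$-achievable if and only if
\[\rho\ \ge\ (1-\kappa)\,\frac{\beta}{\beta-1}.\]
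\item If $\kappa<e^{-\beta}$, then $(\rho,\kappa)$ is not $\beta$-achievable for any $\rho$.
\item For every small $\eps>0$, a polynomial-time algorithm spending at most $\beta L$ can guarantee the approximation ratio $(\varphi(\beta)+\eps)m+O(1)$, but not $(e^{-\beta}-\eps)m+O(1)$.
\end{enumerate}
\end{theorem}

For instance, for $\beta=6$ and $\kappa=0.02$ the best multiplier is exactly $1.176$. The theorem leaves the best multiplier open in the window $e^{-\beta}\le\kappa<\varphi(\beta)$, whose endpoints differ by a factor less than $7$. Table~\ref{tab:results} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
Additive coefficient & Best multiplier $\rho$ & Reference\\ \hline\hline
$\varphi(\beta)\le\kappa\le1$ & exactly $(1-\kappa)\beta/(\beta-1)$ & Theorems \ref{thm:alg} and \ref{thm:hard}\\
$e^{-\beta}\le\kappa<\varphi(\beta)$ & at least $(1-\kappa)\beta/(\beta-1)$, if one exists & Theorem \ref{thm:hard}\\
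$\kappa<e^{-\beta}$ & none exists & Theorem \ref{thm:hard}
\end{tabular}
\caption{Polynomial-time guarantees for \textbf{need-based rules} with budget $\beta L$, for constant $\beta>1$ and assuming $\mathsf{P}\neq\mathsf{NP}$.}
\label{tab:results}
\end{table}

Section~\ref{sec:alg} gives the algorithm. It follows the knapsack-cover framework of Carr et al.\ \cite{Carr}, as used for covering integer programs \cite{KY,CQ} and for generalized min-sum set cover \cite{BGK}. We add inequalities that remove a factor of order $\beta$ from the failure probability of independent rounding. Section~\ref{sec:hard} gives the lower bounds. The bound $e^{-\beta}$ comes from the coverage gap of Feige \cite{Feige}. The multiplier $\beta/(\beta-1)$ needs a different reduction, in which the agents test a solution at many scales. Under the Exponential Time Hypothesis (ETH), the lower bounds extend to algorithms that are fixed-parameter tractable in $L$.

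\section{Preliminaries and Notations}\label{sec:prelim}
We follow the notation of \cite{SN}. There is a set $N$ of $n$ agents and a set $A$ of $m$ projects. The costs $c(a)$ and the budget $L$ are positive integers written in binary, and $c(S)=\sum_{a\in S}c(a)$. A set $S$ is \emph{feasible} if $c(S)\le L$. Agent $i$ reports an ordered partition $E^i_1\succ_i E^i_2\succ_i\cdots$ of $A$. The union of her first $j$ classes is $E^i_{[j]}$, with $E^i_{[0]}=\emptyset$. We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$.

\begin{definition}[Need-based rules \cite{SN}]
For a need $\lambda\in(0,L]$ and $S\subseteq A$, let $t_i(\lambda,S)$ be the least $j$ with $c(E^i_{[j]}\cap S)\ge\lambda$, or $m+1$ if there is no such $j$. The disutility of $S$ is $d(S)=\sum_{i\in N}t_i(\lambda,S)$. The rule $D_\lambda$ selects the feasible sets of minimum disutility.
\end{definition}

We denote this minimum by $\OPT$. Every set satisfies $n\le d(S)\le\dmax$. Since costs are integers, we may round $\lambda$ up to an integer. Say that $S$ \emph{misses} the pair $(i,j)\in N\times\{0,\dots,m\}$ if $c(E^i_{[j]}\cap S)<\lambda$. Then
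\begin{equation}\label{eq:count}
d(S)=\text{the number of pairs missed by }S.
\end{equation}

\begin{example}
Let $a_1,a_2,a_3,a_4$ cost $3,4,2,5$, let $\lambda=5$, and let agent $i$ report $a_1\succ_i\{a_2,a_3\}\succ_i a_4$. The set $\{a_1,a_3\}$ misses $(i,0)$ and $(i,1)$, so she is charged $2$. The set $\{a_2\}$ misses all five of her pairs, so she is charged $5$.
\end{example}

\section{Approximation with an Augmented Budget}\label{sec:alg}
We first study a single need in isolation, and then use \eqref{eq:count} to treat all agents together.

\subsection{Meeting a Need by Independent Sampling}
Scale the need to $1$, and let the items have weights in $(0,1]$. A knapsack-cover inequality only controls the expected weight $z$ of a random sample. If there are many rarely sampled items of weight just below $1$, the sample falls short with probability about $(1+z)e^{-z}$. To remove the factor $1+z$, we use the following rescalings, which are covering analogues of the dual feasible functions of bin packing \cite{FS}. For $\delta\in(0,\frac12]$, let
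\[
u_\delta(w)=\begin{cases}\dfrac{\min(w,\delta)}{2\delta} & w\le\frac12,\\[2ex] 1-\dfrac{\min(1-w,\delta)}{2\delta} & w>\frac12.\end{cases}
\]
Note that $u_{1/2}(w)=w$. We call an item \emph{heavy} if its weight exceeds $\frac12$, and \emph{light} otherwise.

\begin{lemma}\label{lem:valid}
If weights $w_a\in(0,1]$ satisfy $\sum_a w_a\ge1$, then $\sum_a u_\delta(w_a)\ge1$ for every $\delta\in(0,\frac12]$.
\end{lemma}
\begin{proof}
A heavy item contributes at least $\frac12$, so two heavy items suffice. Suppose there is exactly one, of weight $w$. The light items then weigh at least $1-w$ in total, so they contribute at least $\min(1-w,\delta)/(2\delta)$, as required. If there is no heavy item, use that $u_\delta(w)\ge w$ for $w\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:sample}
Consider finitely many items with weights $w_a\in(0,1]$, and select each item $a$ independently with probability $p_a$. Suppose that $\sum_a p_au_\delta(w_a)\ge z\ge0$ for every $\delta\in(0,\frac12]$. Then the selected weight is less than $1$ with probability at most $\varphi(z)$.
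\end{lemma}
\begin{proof}
Let $Y$ be the selected weight, $f=\Pr[Y<1]$, and $\nu=\EE Y$. Taking $\delta=\frac12$ gives $\nu\ge z$. We prove three bounds on $f$. The first two are standard and use only the mean.

\smallskip\noindent\emph{First bound.} Reveal the items in a fixed order, and stop once the selected weight reaches $1$. The weight collected is less than $1$ if $Y<1$, and is always less than $2$. Its expectation is therefore at most $2-f$. Each item is reached with probability at least $f$, independently of its own selection, so the expectation is at least $\nu f$. Hence
\begin{equation}\label{eq:first}
f\le 2/(z+1).
\end{equation}

\noindent\emph{Second bound.} A convex function lies below its secant through $0$ and $1$ on $[0,1]$, and lies weakly above that secant at every integer. Thus replacing a $[0,1]$-valued variable by a Poisson variable of the same mean cannot decrease the expectation of a convex function. Replace the summands of $Y$ one at a time by independent Poisson variables. With $P$ Poisson of mean $\nu$, we get
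\begin{equation}\label{eq:second}
\Pr[Y\le1]\le\EE(2-Y)_+\le\EE(2-P)_+=(2+\nu)e^{-\nu}.
\end{equation}
This holds for any sum of independent $[0,1]$-valued variables with total mean $\nu$. The right side decreases in $\nu$, so $f\le(2+z)e^{-z}$.

\smallskip\noindent\emph{Third bound.} We show that $f\le6e^{-z}$. Let $X$ be the selected light weight, and put
\[
\mu=\EE X,\qquad b=\sum_{a\text{ heavy}}p_a,\qquad \Delta=b+\mu-z,\qquad h(x)=\sum_{a\text{ heavy}:\ 1-w_a>x}p_a .
\]
We have $\Delta\ge0$ because $z\le\nu\le b+\mu$. Also, $h(x)=0$ for $x\ge\frac12$.

Condition on $X=x$. If $x\ge1$, then $Y\ge1$. If $\frac12\le x<1$, then $Y<1$ requires that no heavy item is selected, which has probability at most $e^{-b}$. If $x<\frac12$, then $Y<1$ requires that no heavy item with $1-w_a\le x$ is selected, and that at most one of the other heavy items is. Applying \eqref{eq:second} to the number of the latter, this has probability at most $e^{-(b-h(x))}(2+h(x))e^{-h(x)}$. Therefore
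\begin{equation}\label{eq:cond}
e^bf\le\Pr[X<1]+\Pr[X<\tfrac12]+\EE\,h(X).
\end{equation}

For $0<x<\frac12$, apply the hypothesis with $\delta=x$. A heavy item counted in $h(x)$ has $u_x(w_a)=\frac12$, any other heavy item has $u_x(w_a)\le1$, and a light item has $u_x(w_a)\le w_a/(x+w_a)$. So
\[
z\le b-\frac{h(x)}2+\sum_{a\text{ light}}\frac{p_aw_a}{x+w_a}.
\]
With $g(t)=(1/t-1)_+$ for $t>0$, this gives
\begin{equation}\label{eq:h}
h(x)\le2\Delta+2\sum_{a\text{ light}}p_aw_a\,g(x+w_a).
\end{equation}
Both sides are right-continuous, so \eqref{eq:h} also holds at $x=0$. Let $X_{-a}$ be $X$ without the contribution of item $a$. Since $g$ is non-increasing,
\begin{align*}
\sum_{a\text{ light}}p_aw_a\,\EE\,g(X+w_a)
&\le\sum_{a\text{ light}}p_aw_a\,\EE\,g(X_{-a}+w_a)\\
&=\EE\sum_{a\text{ light, selected}}w_a\,g(X)\ \le\ \EE(1-X)_+ .
\end{align*}
Hence $\EE\,h(X)\le2\Delta\Pr[X<\frac12]+2\EE(1-X)_+$. By \eqref{eq:cond}, $e^bf\le\EE\Psi(X)$, where
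\[
\Psi(x)=\ind[x<1]+(1+2\Delta)\ind[x<\tfrac12]+2(1-x)_+ .
\]
On $[0,\frac12)$, convexity gives $4^x\le1+2x$, so $4^x\Psi(x)\le(1+2x)(4-2x+2\Delta)\le6+4\Delta$. On $[\frac12,1)$, it gives $4^x\le4x$, so $4^x\Psi(x)\le4x(3-2x)\le\frac92$. Thus $\Psi(x)\le(6+4\Delta)4^{-x}$ for all $x\ge0$. Finally, $1-4^{-w}\ge w$ on $[0,\frac12]$ by concavity, and so
\[
\EE\,4^{-X}=\prod_{a\text{ light}}\bigl(1-p_a(1-4^{-w_a})\bigr)\le e^{-\mu}.
\]
Altogether, $f\le(6+4\Delta)e^{-b-\mu}=(6+4\Delta)e^{-\Delta}e^{-z}\le6e^{-z}$.

\smallskip\noindent\emph{Combining the bounds.} For $z\le1$, we have $\varphi(z)\ge1$. For $1\le z\le2$, use \eqref{eq:first}, since $2/(z+1)\le(4-z)/3$ is equivalent to $(z-1)(z-2)\le0$. For $2\le z\le3$, the function $(2+z)e^{-z}$ is convex and lies below $(4-z)/3$ at both endpoints, as $4e^{-2}<\frac23$ and $5e^{-3}<\frac13$. For $z\ge3$, use the third bound and $6<e^3/3$.
\end{proof}

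\subsection{The Algorithm}
In the next theorem, $\beta$ is part of the input and need not be constant.

\begin{theorem}\label{thm:alg}
For every fixed rational $\eps\in(0,1)$, there is a deterministic polynomial-time algorithm that, given a PB instance, a need $\lambda$, and a rational $\beta>1$, outputs a set $S$ with $c(S)\le(1+\eps)\beta L$ and
\[
d(S)\le(1+\eps)\left((1-\kappa)\frac{\beta}{\beta-1}\,\OPT+\kappa\,\dmax\right)\qquad\text{for every }\kappa\in[\varphi(\beta),1].
\]
\end{theorem}
\begin{proof}
Let $\eta=\eps^3/8$, and call a project \emph{expensive} if it costs more than $\eta L$. Fix an optimal feasible set $S^*$. We guess the set $G$ of its expensive projects, which has size at most $1/\eta$, and the integer $v=\OPT\le\dmax$. There are polynomially many guesses. Each will either be discarded or yield a set of cost at most $(1+\eps)\beta L$, and we output the set of least disutility found.

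\smallskip\noindent\emph{The relaxation.} We use variables $x_a\in[0,1]$ for the projects and $y_{ij}\in[0,1]$ for the pairs $(i,j)\in N\times\{0,\dots,m\}$. We set $x_a=1$ on $G$ and $x_a=0$ on the other expensive projects, and require
\[
\sum_a c(a)x_a\le L,\qquad \sum_{i,j}(1-y_{ij})\le v.
\]
For each pair $(i,j)$ and each $H\subseteq A$ with residual need $r=\lambda-c(E^i_{[j]}\cap H)>0$, put $w_a=\min(1,c(a)/r)$ and require
\begin{equation}\label{eq:cut}
\sum_{a\in E^i_{[j]}\setminus H}u_\delta(w_a)\,x_a\ \ge\ y_{ij}\qquad\text{for all }\delta\in(0,\tfrac12].
\end{equation}
For the correct guess, the system has a solution: let $x$ indicate $S^*$, and let $y$ indicate the pairs that $S^*$ does not miss. Indeed, for such a pair the projects of $S^*$ in $E^i_{[j]}\setminus H$ cost at least $r$. Their weights sum to at least $1$, and Lemma~\ref{lem:valid} applies.

Multiply the difference of the two sides of \eqref{eq:cut} by $2\delta$. The result is continuous and piecewise linear in $\delta$, and tends to $0$ as $\delta\to0$. It therefore suffices to check $\delta=\frac12$ and the positive numbers among $\min(w_a,1-w_a)$. So the system is a polytope whose inequalities have polynomial bit length, and for any given $H$ we can check \eqref{eq:cut} in polynomial time.

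As in \cite{Carr}, we run the ellipsoid method \cite{GLS} and check \eqref{eq:cut} only for $H=\{a:\beta x_a\ge1\}$, where $(x,y)$ is the current point. All other constraints are checked directly. A failed check gives a valid separating inequality. In polynomial time, we either find a point passing all these checks, or conclude that the polytope is empty and discard the guess.

\smallskip\noindent\emph{Rounding.} Let $S$ contain each project $a$ independently with probability $p_a=\min(1,\beta x_a)$. Then $H\subseteq S$, so a pair with $r\le0$ is never missed. A pair with $r>0$ is missed exactly when the selected projects in $E^i_{[j]}\setminus H$ have total weight less than $1$. These projects have $p_a=\beta x_a$. By \eqref{eq:cut} and Lemma~\ref{lem:sample}, the pair is missed with probability at most $\min\{1,\varphi(\beta y_{ij})\}$.

Let $\kappa\in[\varphi(\beta),1]$ and $\rho=(1-\kappa)\beta/(\beta-1)$. The non-increasing affine function $y\mapsto\rho(1-y)+\kappa$ equals $1=\varphi(1)$ at $y=1/\beta$, and is at least $\varphi(\beta)$ at $y=1$. Since $\varphi$ is convex,
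\[
\min\{1,\varphi(\beta y)\}\le\rho(1-y)+\kappa\qquad\text{for all }y\in[0,1].
\]
Summing over the pairs and using \eqref{eq:count}, we get
\begin{equation}\label{eq:B}
B:=\EE\,d(S)\le\rho v+\kappa\dmax.
\end{equation}
Moreover, $\bar c:=\EE\,c(S)\le\beta L$. No expensive project is random, so $\Var c(S)\le\eta L\cdot\beta L$. Hence
\[
Q(S)=\left(\frac{c(S)-\bar c}{\eps\beta L}\right)^2\qquad\text{satisfies}\qquad \EE\,Q(S)\le\frac{\eta}{\eps^2\beta}\le\frac\eps8 .
\]

\noindent\emph{Derandomization.} We first show that $\EE\,d(S)$ can be computed to any inverse-polynomial additive error, for any rational independent inclusion probabilities. For a pair $(i,j)$, build the distribution of $c(E^i_{[j]}\cap S)$ one project at a time. After each convolution, round the values of the cumulative distribution function down to multiples of $1/k$. This leaves at most $k$ atoms, each located at a subset sum of the costs. Convolution does not increase the uniform distance between two distribution functions, so the final error is at most $m/k$. By \eqref{eq:count}, we obtain $\EE\,d(S)$ within $m\dmax/k$, in time polynomial in $k$ and the input size.

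Estimate $B$ within $\frac13$, and let $\Lambda$ be three times the estimate. Since $B\ge1$, we have $2B\le\Lambda\le4B$. The potential $\Phi(S)=d(S)+\Lambda Q(S)$ thus has expectation at most $(1+\eps/2)B$. Now decide the random projects one by one. For each, estimate the two conditional expectations of $\Phi$ within $\eps/(4m)$, and take the decision with the smaller estimate. The conditional expectations of the quadratic $Q$ are computed exactly. Each decision raises the conditional expectation by at most $\eps/(2m)$, so the final set satisfies
\[
d(S)+\Lambda Q(S)\le(1+\eps/2)B+\eps/2\le(1+\eps)B\le\Lambda .
\]
Hence $Q(S)\le1$, which gives $c(S)\le(1+\eps)\beta L$. Also $d(S)\le(1+\eps)B$. For the correct guess, \eqref{eq:B} completes the proof.
\end{proof}

The logarithmic augmentation known for $\lambda=1$ \cite{LV,Young} therefore suffices for every need.

\begin{corollary}\label{cor:log}
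For every fixed $\eps>0$ and all instances with $m\ge3$, a set $S$ with $c(S)\le(1+\eps)L\ln m$ and $d(S)\le(1+\eps)\OPT$ can be computed in polynomial time.
\end{corollary}
\begin{proof}
We may assume that $\eps<1$ is rational. Apply Theorem~\ref{thm:alg} with accuracy $\eps/2$, with $\beta=\lceil\ln m+\ln\ln m\rceil$, and with $\kappa=\varphi(\beta)\le7/(m\ln m)$. Since $\dmax\le(m+1)\OPT$, the ratio is at most $(1+\eps/2)(1+O(1/\ln m))$. Both claims follow once $m$ exceeds a constant depending on $\eps$. Smaller instances are solved by enumeration.
\end{proof}

\section{Hardness with an Augmented Budget}\label{sec:hard}
We first prove two gaps for approval votes, and then translate them to rankings. A \emph{coverage instance} consists of unit-cost projects, a budget $L$, an integer need $\lambda\le L$, and a set $A_i$ of approved projects for each agent $i$. A set $S$ \emph{satisfies} agent $i$ if $|A_i\cap S|\ge\lambda$.

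\subsection{Label Cover and Probes}
A \textsc{Label Cover} instance has a bipartite graph with sides $V$ and $U$, alphabets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_e:\Sigma_V\to\Sigma_U$ for every edge $e$. A labeling satisfies $e=(v,u)$ if $\pi_e$ sends the label of $v$ to the label of $u$. In a \textsc{Yes} instance, some labeling satisfies all edges. In a \textsc{No} instance with soundness $\gamma$, every labeling satisfies at most a $\gamma$ fraction of them. For every constant $\gamma>0$, distinguishing the two is $\mathsf{NP}$-hard, even for biregular graphs and alphabets of constant size \cite{ALMSS,Raz,Feige}. By taking disjoint copies, we may assume that $|V|$ exceeds any given constant.

Fix an integer $q\ge1$. A \emph{block} is a tuple $\omega\in V^q$, and a label for a block is a tuple $\ell\in\Sigma_V^q$. Grouping vertices in this way is reminiscent of the fortification of Moshkovitz \cite{Mosh}. A \emph{probe} at $u\in U$ is drawn as follows:
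\begin{itemize}
\item choose a uniform edge $e=(v,u)$ at $u$ and a uniform position $k\in[q]$;
\item form a block $\omega$ with $\omega_k=v$, whose other coordinates are independent and uniform in $V$;
\item return $\omega$ and the map $\pi:\Sigma_V^q\to\Sigma_U$ given by $\pi(\ell)=\pi_e(\ell_k)$.
\end{itemize}
Below, $u$ is always drawn with probability proportional to its degree, and $(\omega^1,\pi^1),(\omega^2,\pi^2),\dots$ are independent probes at this $u$. As all vertices of $V$ have the same degree, each $\omega^j$ on its own is uniform in $V^q$.

\begin{lemma}\label{lem:probe}
Assign to each block $\omega$ a list $\mathcal L(\omega)$ of at most $K$ labels.
\begin{enumerate}
\item $\Cov\bigl(|\mathcal L(\omega^1)|,|\mathcal L(\omega^2)|\bigr)\le K^2/q$.
\item Let $C$ count the pairs $(\ell,\ell')\in\mathcal L(\omega^1)\times\mathcal L(\omega^2)$ with $\pi^1(\ell)=\pi^2(\ell')$. In a \textsc{No} instance with soundness $\gamma$, we have $\EE\,C\le K^2\gamma$.
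\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(\omega)$ be $|\mathcal L(\omega)|$ minus its average, and let $g_k(v)=\EE[g(\omega)\mid\omega_k=v]$ for uniform $\omega$. The functions $\omega\mapsto g_k(\omega_k)$ are the projections of $g$ onto mutually orthogonal subspaces, namely the mean-zero functions of one coordinate. So $\sum_k\EE\,g_k^2\le\EE\,g^2\le K^2$. The probes are independent given $u$, and Jensen's inequality shows that the covariance is
\[
\EE_u\Bigl[\bigl(\EE_{k,v}[g_k(v)\mid u]\bigr)^2\Bigr]\le\frac1q\sum_{k}\EE\,g_k^2\le\frac{K^2}q .
\]

For the second claim, draw $\ell$ and $\ell'$ independently and uniformly from the two lists, using a fixed label if a list is empty. Then $\Pr[\pi^1(\ell)=\pi^2(\ell')]\ge\EE\,C/K^2$. Let $e=(v,u)$ and $k$ be the edge and position of the first probe. The edge $e$ is uniform. Given $e$, the labels $\ell_k$ and $\pi^2(\ell')$ are independent. The law of the former depends only on $v$, and that of the latter only on $u$. These laws define a random labeling whose expected fraction of satisfied edges is $\Pr[\pi^1(\ell)=\pi^2(\ell')]$. This is at most $\gamma$.
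\end{proof}

\subsection{Two Coverage Gaps}
We describe the agents by a random experiment. In both reductions, the probabilities of the outcomes have a polynomially bounded common denominator. We create copies of each outcome in proportion to its probability, so that probabilities are fractions of agents.

The first gap is the source of the multiplier $\beta/(\beta-1)$. Even if budget $L$ can satisfy almost a $1/\beta$ fraction of the agents, it is hard to satisfy any constant fraction with budget $\beta L$.

\begin{lemma}\label{lem:gap1}
Fix $\beta\ge1$, a dyadic rational $y\in(0,1/\beta)$, and $\xi\in(0,y/2)$. There is a constant $\lambda$ such that it is $\mathsf{NP}$-hard to distinguish the following coverage instances with need $\lambda$:
\begin{itemize}
\item \textsc{Yes}: some set of $L$ projects satisfies at least a $y-\xi$ fraction of the agents;
\item \textsc{No}: every set of at most $\beta L$ projects satisfies at most a $\xi$ fraction of the agents.
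\end{itemize}
\end{lemma}
\begin{proof}
Choose $\beta'\in(\beta,1/y)$, and put $\theta=(1-\beta'y)/2$ and $R=\lceil3\beta'/(\theta\xi)\rceil$. Let $K_0=1$, and for $s\in[R]$ let
\[
T_s=\left\lceil\frac{9K_{s-1}^2}{\theta^2\xi}\right\rceil,\qquad K_s=\left\lceil\frac{3\beta'T_s}{\xi}\right\rceil .
\]
Thus $K_0<T_1<K_1<\dots<T_R<K_R$. Set $\lambda=q=T_R$, and take a \textsc{Label Cover} instance with soundness $\gamma=1/\lambda$.

Create a project $(\omega,\ell)$ for every block $\omega\in V^q$ and label $\ell\in\Sigma_V^q$, together with $\lambda$ padding projects. Set $L=|V|^q+\lambda$. We take $|V|$ so large that $\beta L\le\beta'|V|^q$ and $\lambda^2/|V|\le\xi$. An agent is generated by three independent choices:
\begin{itemize}
\item a uniform \emph{scale} $s\in[R]$;
\item a vertex $u$ and $\lambda$ probes at $u$, of which she uses the first $T_s$;
\item a set $\Gamma\subseteq\Sigma_U$ containing each label independently with probability $y$.
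\end{itemize}
She approves the first $\lambda-T_s$ padding projects and all projects $(\omega^j,\ell)$ with $j\le T_s$ and $\pi^j(\ell)\in\Gamma$. All parameters are constants, so the construction takes polynomial time.

First, assume that we have a \textsc{Yes} instance, and fix a labeling satisfying all edges. Fund the padding projects and, for each block, the project given by the labels of its coordinates. These are $L$ projects. Every probe at $u$ maps the funded label of its block to the label of $u$. So the agent is satisfied whenever the label of $u$ lies in $\Gamma$ and her $T_s$ blocks are distinct. As $q\ge2$, two probes have the same block with probability at most $1/|V|$. She is therefore satisfied with probability at least $y-\lambda^2/|V|\ge y-\xi$.

Now, assume that we have a \textsc{No} instance, and let $|S|\le\beta L$. The lists $S(\omega)=\{\ell:(\omega,\ell)\in S\}$ have average size at most $\beta'$. Fix a scale $s$, and write $T=T_s$ and $K=K_{s-1}$. Call a list \emph{short} if its size is at most $K$, \emph{medium} if its size is in $(K_{s-1},K_s]$, and \emph{long} otherwise.

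\smallskip\noindent\emph{Long lists.} By Markov's inequality, one of the $T$ probes meets a long list with probability at most $T\beta'/K_s\le\xi/3$.

\smallskip\noindent\emph{Medium lists.} Let $\beta_s$ be the total size of the medium lists divided by $|V|^q$. The sizes of the medium lists met by the $T$ probes sum to $T\beta_s$ in expectation. So this sum is at least $\theta T$ with probability at most $\beta_s/\theta$. A list is medium for at most one scale, and hence $\sum_s\beta_s\le\beta'$.

\smallskip\noindent\emph{Short lists.} Let $\mathcal L(\omega)=S(\omega)$ if this list is short, and $\mathcal L(\omega)=\emptyset$ otherwise. Put
\[
Z_j=|\{\ell\in\mathcal L(\omega^j):\pi^j(\ell)\in\Gamma\}|,\qquad Z=Z_1+\dots+Z_T .
\]
Then $\EE Z\le\beta'yT$ and $\Var Z_j\le K^2$. Two labels both lie in $\Gamma$ with probability $y^2$ if they differ, and with probability $y$ if they coincide. Thus, by Lemma~\ref{lem:probe},
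\[
\Cov(Z_1,Z_2)=y^2\Cov\bigl(|\mathcal L(\omega^1)|,|\mathcal L(\omega^2)|\bigr)+y(1-y)\,\EE\,C\le\frac{2K^2}{\lambda}.
\]
The same holds for any two probes. Since $T\le\lambda$, we get $\Var Z\le3TK^2$. By Chebyshev's inequality, $Z\ge(\beta'y+\theta)T$ with probability at most $3K^2/(\theta^2T)\le\xi/3$.

\smallskip
If none of these three events occurs, the number of funded projects that the agent approves is less than $(\lambda-T)+\theta T+(\beta'y+\theta)T=\lambda$. Averaging over the scale, she is satisfied with probability at most $2\xi/3+\beta'/(\theta R)\le\xi$.
\end{proof}

The second gap is known. It is due to Feige \cite{Feige}; see also Feige, Lov\'asz, and Tetali \cite{FLT} for enlarged budgets. We include the proof because Corollary~\ref{cor:eth} uses its form.

\begin{lemma}\label{lem:gap2}
Fix $\beta\ge1$ and $\xi\in(0,e^{-\beta})$. It is $\mathsf{NP}$-hard to distinguish the following coverage instances with need $1$:
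\begin{itemize}
\item \textsc{Yes}: some set of $L$ projects satisfies all agents;
\item \textsc{No}: every set of at most $\beta L$ projects leaves at least an $e^{-\beta}-\xi$ fraction of the agents unsatisfied.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a power of two $T\ge2$ with $(1-1/T)^{\beta T}\ge e^{-\beta}-\xi/3$. Put $K=\lceil3\beta T/\xi\rceil$, $\gamma=\xi/(3T^2K^2)$, and $q=1$. The projects are the pairs in $V\times\Sigma_V$, and $L=|V|$. An agent consists of a vertex $u$, $T$ probes at $u$, and an independent uniform function $F:\Sigma_U\to[T]$. She approves the projects $(\omega^j,\ell)$ with $F(\pi^j(\ell))=j$.

In a \textsc{Yes} instance, fund a labeling satisfying all edges. If $u$ has label $\sigma$, the agent approves the funded project of her probe number $F(\sigma)$.

In a \textsc{No} instance, let $|S|\le\beta L$, and define the lists $S(\omega)$ as before. Call the probes \emph{bad} if one of them meets a list longer than $K$, or if the sets $\pi^j(S(\omega^j))$ are not pairwise disjoint. By Markov's inequality and Lemma~\ref{lem:probe}, applied to the lists of size at most $K$, this has probability at most $T\beta/K+T^2K^2\gamma\le2\xi/3$. Suppose the probes are not bad, and let $W=\sum_j|S(\omega^j)|\le KT$. The agent is unsatisfied if $F$ avoids one prescribed value on each of at most $W$ labels, which has probability at least $(1-1/T)^W$. Over all choices of probes, $\EE W\le\beta T$. By Jensen's inequality, she is unsatisfied with probability at least
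\[
\EE(1-1/T)^W-2\xi/3\ \ge\ (1-1/T)^{\beta T}-2\xi/3\ \ge\ e^{-\beta}-\xi. \qedhere
\]
\end{proof}

\subsection{From Coverage to Rankings}

\begin{theorem}\label{thm:hard}
Fix $\beta\ge1$ and $\rho,\kappa\ge0$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm that outputs a set $S$ with $c(S)\le\beta L$ can guarantee any of the following:
\begin{enumerate}
\item $d(S)\le\rho\,\OPT+\kappa\dmax$, where $\rho(1-1/\beta)+\kappa<1$;
\item $d(S)\le\rho\,\OPT+\kappa\dmax$, where $\kappa<e^{-\beta}$;
\item $d(S)\le(\kappa m+\rho)\,\OPT$, where $\kappa<e^{-\beta}$.
\end{enumerate}
Item 1 holds for a constant need depending on $\beta,\rho,\kappa$, and items 2 and 3 hold for $\lambda=1$. If the need may be polynomially large, all three hold even when every project costs at most $L$ and $L$ is polynomially bounded. Items 1 and 2 also hold for strict rankings.
\end{theorem}
\begin{proof}
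Let $\xi>0$ be a sufficiently small rational constant. Take a coverage instance with $m_0$ projects, and keep its budget and need. Add $M=\lceil m_0/\xi\rceil$ dummy projects $b_1,\dots,b_M$, each of cost $\lceil\beta\rceil L+1$. Agent $i$ reports
\[
A_i\succ_i b_1\succ_i\dots\succ_i b_M\succ_i\text{all remaining projects},
\]
where an empty class is omitted. Here $m=m_0+M$, and $1\le m_0\le\xi(m+1)$. A set of cost at most $\beta L$ contains no dummy project and at most $\beta L$ original ones. It charges a satisfied agent $1$. It charges an unsatisfied agent at least $M+1\ge(1-\xi)(m+1)$.

For item 1, choose a dyadic $y\in(0,1/\beta)$ with $\rho(1-y)+\kappa<1$, and use Lemma~\ref{lem:gap1}. In a \textsc{Yes} instance, $\OPT\le(1-y+2\xi)\dmax$, so the output has disutility at most $(\rho(1-y+2\xi)+\kappa)\dmax$. In a \textsc{No} instance, it has disutility at least $(1-\xi)^2\dmax$. For small $\xi$, the first bound is below the second, and the algorithm distinguishes the two cases.

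For items 2 and 3, use Lemma~\ref{lem:gap2}. In a \textsc{Yes} instance, $\OPT=n\le\xi\dmax$, so either guarantee gives disutility at most $(\kappa+\rho\xi)\dmax$. In a \textsc{No} instance, the disutility is at least $(1-\xi)(e^{-\beta}-\xi)\dmax$. Again, the cases are distinguished for small $\xi$.

To make every project affordable, multiply the original costs, the budget, and the need by $M+1$, and let each dummy project cost $1$. A set within $\beta$ times the new budget still has at most $\beta L$ original projects. For an unsatisfied agent, the funded projects of $A_i$ and all the dummy projects together cost at most $(\lambda-1)(M+1)+M$, which is below the new need. All the bounds above remain valid.

For strict rankings, break the ties arbitrarily. A satisfied agent is now charged at most $m_0\le\xi(m+1)$, and an unsatisfied agent still at least $M+1$. Items 1 and 2 used nothing more.
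\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The negative statements follow from Theorem~\ref{thm:hard}, whose strict inequalities survive a small increase of $\kappa$. For the positive ones, run the algorithm of Theorem~\ref{thm:alg} with a rational $\beta'\in(1,\beta)$ and an accuracy $\eps'$ such that $(1+\eps')\beta'\le\beta$. Given $\kappa\in[\varphi(\beta),1]$, use its guarantee with $\kappa'=\max\{\kappa,\varphi(\beta')\}$. As $\beta'\to\beta$, the coefficients of $\OPT$ and $\dmax$ tend to $(1-\kappa)\beta/(\beta-1)$ and $\kappa$. Since $\OPT\le\dmax$, the excess is at most $\eps\dmax$ when $\beta'$ is close enough to $\beta$. This proves item 1. For item 3, take $\kappa=\varphi(\beta)$ and use $\dmax\le(m+1)\OPT$.
\end{proof}

The reduction of \cite{SN} also shows that exact optimization is $\mathsf{W[2]}$-hard with parameter $L$. Under the stronger assumption ETH, our lower bounds hold for this parameter too.

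\begin{corollary}\label{cor:eth}
Assuming ETH, items 1--3 of Theorem~\ref{thm:hard} also hold, with constant needs, for algorithms running in time $g(L)$ times a polynomial in the input size, for any computable $g$.
\end{corollary}
\begin{proof}
Guruswami et al.\ \cite{PIH} proved that ETH implies the Parameterized Inapproximability Hypothesis. This states that for some $\eps_0>0$, no algorithm that is fixed-parameter tractable in the size $k$ of the constraint graph distinguishes satisfiable 2-CSP instances from those in which every assignment violates at least an $\eps_0$ fraction of the constraints.

Given such an instance, let $V$ be its constraints, labeled by their satisfying pairs, and let $U$ be its variables. Join each constraint to its two variables. This is a \textsc{Label Cover} instance with soundness $1-\eps_0/2$, in which all vertices of $V$ have the same degree. By the parallel repetition theorem of Rao \cite{Rao}, a number of repetitions depending only on $\eps_0$ and $\gamma$, and not on the alphabets, lowers the soundness to $\gamma$. The resulting graph has size bounded in terms of $k$ and is regular on $V$. The alphabets have polynomial size.

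Apply the reductions above. Regularity on $U$ and the constant alphabet size were used only to bound the size of the instance. The choices of scale, vertex, and probes now have a common denominator bounded in terms of $k$. Lemma~\ref{lem:gap1} used only pairwise independence of membership in $\Gamma$, and Lemma~\ref{lem:gap2} used only $KT$-wise independence of $F$. As $y$ is dyadic and $T$ is a power of two, both can be generated by a random polynomial of constant degree over a field of characteristic two and size $O(|\Sigma_U|)$. There are polynomially many such polynomials. So the reductions run in fixed-parameter time. In the first construction of Theorem~\ref{thm:hard}, the budget is $|V|^q+\lambda$ or $|V|$, and is thus bounded in terms of $k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We strengthened the intractability of need-based rules to a quantitative trade-off between money and disutility. For every constant augmentation $\beta>1$, and assuming $\mathsf{P}\neq\mathsf{NP}$, we found the exact best multiplier for each additive coefficient in $[\varphi(\beta),1]$. We also determined the leading term of the best approximation ratio within a factor of $7$. With logarithmic augmentation, a near-optimal disutility can be reached for arbitrary costs and needs.

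The window $e^{-\beta}\le\kappa<\varphi(\beta)$ remains open, and we do not claim that the constant in Lemma~\ref{lem:sample} is optimal. Our lower bound on the multiplier uses a large constant need, so better trade-offs may exist for small needs such as $\lambda=2$. Our hard instances also use two different costs. The best guarantee when all projects have the same cost is a natural next question.

\end{document}
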